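# Heavy Tails, I.I.D. Importance Sampling and Minimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study importance sampling for level crossing by a random walk with finite negative mean and heavy-tailed increment distribution $F$. The increments are resampled i.i.d. from an arbitrary distribution, which may depend on the level $x$. For the probability of ever crossing $x$, every unbiased scheme of this type other than crude Monte Carlo has infinite variance, for every $x\ge0$. For the probability of crossing $x$ within a busy cycle, we show that the minimal relative variance is asymptotic to

$$\frac{x}{2\nu\,\log\big(1/(x\overline F(x))\big)},$$

where $\nu$ is the mean idle period. This holds under a regularity condition covering regularly varying tails of index $\alpha>1$, lognormal tails and heavy Weibull tails. Explicit mixtures come arbitrarily close to the minimum. Under the same condition, a logarithmically efficient i.i.d. scheme for the cycle exists if and only if the positive part of the increment has all moments finite, and the distribution selected by unrestricted cross-entropy minimization gives infinite variance for all large $x$.

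**Key Words** BUSY CYCLE, CROSS-ENTROPY, GI/G/1 QUEUE, IMPORTANCE SAMPLING, LOGNORMAL DISTRIBUTION, RANDOM WALK, RARE EVENT, REGULAR VARIATION, STATE-INDEPENDENT CHANGE OF MEASURE, WEIBULL DISTRIBUTION

## 1 Introduction

This paper asks how well importance sampling (IS) with an i.i.d. change of measure can perform for a heavy-tailed random walk with negative drift. Let $\tau$ be the first passage time above $x$ and $\tau_-$ the first descending ladder epoch. The quantities to be estimated are $\mathbb P(\tau<\infty)$, the stationary waiting time tail of the GI/G/1 queue, and $\mathbb P(\tau<\tau_-)$, the probability of a waiting time above $x$ within one busy cycle.

Asmussen, Kroese & Rubinstein [3, Theorems 6.1–6.3] considered hazard rate twisting of Pareto and Weibull service times, with the twist large enough to make the drift nonnegative. Assuming light-tailed interarrival times, they showed that it is not logarithmically efficient for either probability. The closest later work is Bassamboo, Juneja & Zeevi [4]. For polynomial-like tails they proved that no i.i.d. change of measure is logarithmically efficient for $\mathbb P(\tau<\tau_-)$, and they gave explicit bounds on the asymptotic variance reduction that can be achieved.

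Efficient algorithms have since been obtained by leaving the i.i.d. class. Blanchet & Glynn [5] and Blanchet & Liu [6] let the sampling distribution depend on the position of the walk, and Murthy, Juneja & Blanchet [13] decompose the event and treat the pieces separately. Boots & Shahabuddin [7] had earlier obtained positive results for Weibull tails by truncating the horizon, at the price of a bias. To our knowledge, the best performance within the class of unbiased i.i.d. schemes has not been determined, and it has not been known whether the negative result of [4] persists for lognormal and Weibull tails.

We settle both points. In Section 3 we show, for any heavy-tailed increment distribution with finite negative mean, that every unbiased i.i.d. scheme for $\mathbb P(\tau<\infty)$ other than crude Monte Carlo has infinite moments of all orders $p>1$, at every level $x\ge 0$.

The cycle probability is the substantial case, and for it we assume the tail condition (T) of Section 2.2. Our main result, Theorem 4.1, gives the exact asymptotics of the minimal $p$th moment over all unbiased i.i.d. schemes, for every $p>1$. The minimal relative variance is of order $x/\log x$ for regularly varying tails, $x/\log^2x$ for lognormal tails and $x^{1-b}$ for Weibull tails with shape $b<1$, in each case with an explicit constant. Bounded relative error is therefore never possible. However, logarithmic efficiency *is* possible in the lognormal and Weibull cases, so that the inefficiency found for Weibull tails in [3] is, for the cycle, a property of the twists considered there.

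A second theme of [3] is that cross-entropy (CE) minimization selects a nearly variance minimal change of measure for sums with a fixed number of terms; see also [8, 9]. We show that under (T) this fails for the busy cycle: the CE optimum over all increment distributions has infinite variance for all large $x$.

Several ingredients are borrowed. That long paths accumulate a large likelihood ratio is the idea behind the negative results in [3, 4]. Mixing the original distribution with its conditional tail goes back to [10], and interpolating mixture components for Weibull-type tails appear in [6]. Exponential moments of truncated increments are a classical device [11], used for simulation in [13]. What is new is the identification of a critical mass for the big jumps, above which the variance is infinite, together with a matching upper bound that holds all the way up to that mass.

Section 2 collects preliminaries and Section 3 treats the infinite horizon. The main theorem is stated in Section 4 and proved in Sections 5 and 6. Section 7 deals with the CE method.

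## 2 Preliminaries

### 2.1 Rare events simulation

Let $S_0=0$ and $S_n=X_1+\cdots+X_n$, where the $X_i$ are i.i.d. with distribution $F$ and mean $-\mu\in(-\infty,0)$. For $x\ge0$ put

$$\tau=\tau(x)=\inf\{n\geq 1:S_n>x\},\qquad \tau_-=\inf\{n\ge1:S_n\le0\},\qquad \sigma=\tau\wedge\tau_- .$$

We use the following standard facts [2]. We have $\mathbb E\tau_-<\infty$, and the maximum $S^*=\sup_{n\ge0}S_n$ is a.s. finite with $\mathbb P(S^*=0)>0$. By Wald's identity,

$$\nu:=\mathbb E|S_{\tau_-}|=\mu\,\mathbb E\tau_- .$$

Let $A$ be one of the events $\{\tau<\infty\}$, $\{\tau<\tau_-\}$. An *i.i.d. scheme* is given by a distribution $G$ on $\mathbb R$, which may depend on $x$. Under $\mathbb P_G$ the increments are i.i.d. with distribution $G$, and the estimator is

$$Z=I(A)\prod_{i=1}^{\tau}r(X_i).$$

Here $r=f/g\in[0,\infty]$, with $f,g$ the densities of $F,G$ with respect to $F+G$. We call $G$ *admissible* if $Z$ is unbiased. This is equivalent to $r(X_1),\dots,r(X_\tau)$ being finite $\mathbb P$-a.s. on $A$, and it holds in particular when $F\ll G$. A family of schemes is *logarithmically efficient* if $\mathbb V\mathrm{ar}_GZ/\mathbb P(A)^2=o(\mathbb P(A)^{-\eta})$ as $x\to\infty$, for every $\eta>0$.

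Let $A_n\subset\mathbb R^n$ be the set of increment sequences for which $A$ occurs with $\tau=n$. For a measure $H\ll F$, write $H^n$ for its $n$-fold product, $\overline H(y)=H(y,\infty)$, and

$$M(H)=\sum_{n\ge1}H^n(A_n).$$

If $G$ is admissible and $p>1$, a change of measure gives

$$\mathbb E_GZ^p=M(H),\qquad\text{where } H(\mathrm dy)=r(y)^{p-1}F(\mathrm dy).\tag{1}$$

For this $H$ and any Borel set $D\subset\mathbb R^n$ with $F^n(D)>0$,

$$H^n(D)\ \ge\ \frac{F^n(D)^p}{G^n(D)^{p-1}}.\tag{2}$$

To see this, apply Jensen's inequality under $F^n(\cdot\,|\,D)$ to the convex function $t^{1-p}$ and the variable $\prod 1/r(y_i)$, whose $F^n$-integral over $D$ is at most $G^n(D)$.

Write $\|G-F\|=\sup_B|G(B)-F(B)|$. If $\|G-F\|>2t>0$, there is a Borel set $B$ with $G(B)\ge F(B)+2t$. Let $\Gamma_n$ be the set of $n$-tuples with at most $n(F(B)+t)$ coordinates in $B$. By Hoeffding's inequality [12],

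$$F^n(\Gamma_n)\ge1-\mathrm e^{-2t^2n},\qquad G^n(\Gamma_n)\le \mathrm e^{-2t^2n}.\tag{3}$$

### 2.2 Heavy tails

We call $F$ *heavy-tailed* if $\mathbb E\mathrm e^{sX}=\infty$ for all $s>0$. From Section 4 on we assume the following.

**Condition (T).** We have $\overline F(x)\sim x^{-1}\mathrm e^{-L(x)}$, where $L(x)$ is eventually nondecreasing and $L(x)/x^\beta$ is eventually nonincreasing for some $\beta\in(0,1)$.

Thus $L(x)=\log\big(1/(x\overline F(x))\big)+o(1)$. Since the mean is finite, $L(x)\to\infty$. There is no condition on the left tail, and no density is needed.

The monotonicity requirements hold whenever $L$ is absolutely continuous, $L'\ge0$ eventually, and $\limsup xL'(x)/L(x)<1$. By Karamata's representation, (T) therefore holds for every regularly varying tail of index $\alpha>1$, with $L(x)\sim(\alpha-1)\log x$. It also holds for lognormal tails, for Weibull tails $\mathrm e^{-x^b}$ with $0<b<1$, and for boundary cases such as $\overline F(x)\sim1/(x\log^2x)$.

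We abbreviate

$$L=L(x),\qquad \ell=L(x)/x,$$

so that $\ell\to0$ and $x\ell\to\infty$. Limits are as $x\to\infty$, inequalities are meant for large $x$, and $c,C$ denote positive constants not depending on $x$.

Condition (T) gives

$$L(y)\ge(y/x)^\beta L(x)\qquad\text{for } x_0\le y\le x,\tag{4}$$

with $x_0$ fixed. Hence for each fixed $v_0\in(0,1)$,

$$\overline F(vx)\le C\,\overline F(x)\,\mathrm e^{L(1-v^\beta)},\qquad v_0\le v\le1.\tag{5}$$

It also follows from (4) that $0\le L(x)-L(x-d)\le\ell d$, so $\overline F(x-d)\sim\overline F(x)$ for fixed $d\ge 0$. Finally, the monotonicity of $L$ gives $\liminf\overline F(ux)/\overline F(vx)\ge v/u>1$ for $0<u<v\le1$. Therefore

$$F(ux,vx]\ge c\,\overline F(x),\tag{6}$$

with $c$ depending on $u,v$.

### 2.3 The GI/G/1 queue

In the queue, $X=U-T$ for a service time $U$ and an independent interarrival time $T\ge0$. Then $\nu$ is the mean idle period, which equals $1/\lambda$ for Poisson arrivals at rate $\lambda$. If the distribution $F_U$ of $U$ has a tail as in (T), then $\overline F\sim\overline F_U$ by dominated convergence, so (T) holds for $F$ with the same $L$.

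One may also resample the pairs $(U_i,T_i)$ i.i.d. from a distribution dominating the original one. The conditional expectation of the resulting estimator given the increments is the estimator $Z$ for the induced increment distribution $G$. By Jensen's inequality, all our lower bounds therefore apply to such schemes too.

## 3 Infinite variance for $\mathbb P(\tau<\infty)$

In this section $A=\{\tau<\infty\}$.

**Theorem 3.1** *Let $F$ be heavy-tailed with finite negative mean, and let $x\ge0$. If $G\ne F$ is admissible, then $\mathbb E_GZ^p=\infty$ for every $p>1$.*

*Proof.* Choose $t>0$ and $\Gamma_n$ as in (3), and consider the event

$$E_n=\Big\{(X_1,\dots,X_n)\in\Gamma_n,\ \ \max_{k\le n}S_k\le x,\ \ S_n>-2\mu n,\ \ X_{n+1}>x+2\mu n\Big\}.$$

It is contained in $\{\tau=n+1\}$. By (3) and the law of large numbers, the probability of the first three requirements tends to $\mathbb P(S^*\le x)>0$. Also $\mathbb P_G(E_n)\le \mathrm e^{-2t^2n}$. Thus (1) and (2) give, for large $n$,

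$$\mathbb E_GZ^p\ \ge\ c\,\overline F(x+2\mu n)^p\,\mathrm e^{2(p-1)t^2n}.$$

If the left side were finite, $\overline F$ would decay exponentially, contrary to assumption. $\square$

In particular, the infinite-horizon estimators of [3, Theorems 6.1 and 6.3] have infinite variance at every level, with no need for an exponential moment of $T$.

## 4 The minimal variance for $\mathbb P(\tau<\tau_-)$

From now on (T) is in force, $A=\{\tau<\tau_-\}$ and $z(x)=\mathbb P(A)$. For $p>1$ define the *critical mass*

$$\varepsilon_*=\frac{p}{p-1}\,\mu\,\ell .$$

For $\delta\in(0,1/3)$ let $\varepsilon=(1-3\delta)\varepsilon_*$, $K=\lceil L\rceil$ and $x_k=x(1-k/K)$. Our IS distribution is the mixture

$$G_\delta=(1-\varepsilon)F+\varepsilon\sum_{k=0}^{K-1}w_k\,\mathbb P(X\in\cdot\,|\,X>x_k),\tag{7}$$

where $w_k=\delta/(k(k+1))$ for $k\ge1$ and $w_0=1-\sum_{k=1}^{K-1}w_k\ge1-\delta$.

**Theorem 4.1** *Assume that $F$ has finite negative mean and satisfies (T), and let $p>1$. Then, with the infimum taken over all admissible $G$,*

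$$\inf_G\frac{\mathbb E_GZ^p}{z(x)^p}\ \sim\ \left(\frac{p-1}{p}\cdot\frac{x}{\nu L(x)}\right)^{p-1}.\tag{8}$$

*In particular,*

$$V(x):=\inf_G\frac{\mathbb V\mathrm{ar}_GZ}{z(x)^2}\ \sim\ \frac{x}{2\nu\,\log\big(1/(x\overline F(x))\big)}.\tag{9}$$

*For all sufficiently small $\delta>0$, the mixture $G_\delta$ attains (8) up to an asymptotic factor of at most $[(1-\delta)(1-3\delta)]^{1-p}$.*

Table 1 lists the main examples. In the regularly varying case the optimal second moment is $z(x)^{2-1/\alpha+o(1)}$, whatever the left tail.

| Tail of $F$ | $V(x)\sim$ |
|---|---|
| regularly varying with index $\alpha>1$ | $x/\big(2\nu(\alpha-1)\log x\big)$ |
| lognormal, with variance $s^2$ on the log scale | $s^2x/(\nu\log^2x)$ |
| Weibull $\mathrm e^{-x^b}$, $0<b<1$ | $x^{1-b}/(2\nu)$ |

Table 1: Minimal relative variance over all admissible i.i.d. schemes.

The constant has the following heuristic explanation, for $p=2$. If $G$ is close to $F$ and gives mass $\varepsilon$ to $(x,\infty)$, the paths with one big jump contribute about $1/(\varepsilon\,\mathbb E\tau_-)$ to the relative second moment. So $\varepsilon$ should be large. On the other hand, each ordinary step then multiplies the weight in (1) by about $\mathrm e^{\varepsilon}$. A path that jumps to just below $x$ and drifts back down gains $\mathrm e^{\varepsilon x/\mu}$ at a cost of about $(x\overline F(x))^2\approx\mathrm e^{-2L}$, and it can repeat this indefinitely. Gain and cost balance at $\varepsilon=\varepsilon_*$.

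The proof also yields the known asymptotics [1]

$$z(x)\sim\mathbb E\tau_-\,\overline F(x).\tag{10}$$

**Corollary 4.1** *Under the assumptions of Theorem 4.1, no family of admissible i.i.d. schemes for $z(x)$ has bounded relative error. A logarithmically efficient family exists if and only if $\mathbb E(X^+)^k<\infty$ for all $k$. In that case $G_\delta$, with $p=2$ and $\delta$ small, is one.*

*Proof.* Since $L\to\infty$ and $L=O(x^\beta)$, (9) gives

$$(1-\beta)\log x-C\le\log V(x)\le\log x+C.$$

By (10), $\log(1/z(x))=\log x+L+O(1)$. Hence $V(x)\to\infty$, and $\log V(x)/\log(1/z(x))\to0$ if and only if $L/\log x\to\infty$. The latter says that $\overline F$ decays faster than every power. Finally, the relative variance under $G_\delta$ is $O(V(x))$. $\square$

**Remark 4.1** Any increment above $x$ ends a run, so the expected run length under $G_\delta$ is at most $1/(\varepsilon w_0)=O(x/L)$. Thus $O((x/L)^2)$ increments suffice on average for a fixed relative precision. In the efficient case of Corollary 4.1, efficiency therefore persists when the work is counted. $\square$

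## 5 The lower bound

We first show that a finite moment forces $G$ to be close to $F$, with at most the critical mass on big jumps.

**Proposition 5.1** *Let $p>1$, and let $x\to\infty$ through a set of levels at which $G=G(x)$ is admissible and $\mathbb E_GZ^p<\infty$. Then*

*(i) $\|G-F\|\to0$;*

*(ii) $\limsup\overline G(\eta x)/\varepsilon_*\le1$ for every $\eta>0$.*

*Proof.* Fix $\eta\in(0,1/10)$, let $H$ be as in (1), and put

$$J_0=(\eta x,\,2\eta x],\qquad J_1=((1-4\eta)x,\,(1-3\eta)x].$$

If $s\in J_0$ and $y\in J_1$, then $u=s+y$ lies in $((1-3\eta)x,(1-\eta)x]$. For such $u$, the set of integers

$$N(u)=\{n:\ 5\eta x/4<u-\mu n\le7\eta x/4\}$$

has at least $\eta x/(4\mu)$ elements. All of them belong to $N=[(1-5\eta)x/\mu,\ x/\mu]$.

Let $D_n\subset\mathbb R^n$ be defined by $|S_k+\mu k|\le\eta x/4$ for all $k\le n$. By the strong law of large numbers, $F^n(D_n)\ge3/4$ for all $n\in N$. All coordinates of a sequence in $D_n$ are below $\eta x$. If $n\in N(u)$, a walk started at $u$ with increments in $D_n$ stays in $(\eta x,x]$ and ends in $J_0$.

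Suppose that for some $\gamma\ge0$, possibly depending on $x$, we have sets $D_n'\subset D_n$ with

$$F^n(D_n')\ge\tfrac12,\qquad G^n(D_n')\le \mathrm e^{-\gamma n},\qquad n\in N.\tag{11}$$

A *loop* from $s\in J_0$ is a step $y\in J_1$ followed by a sequence in $D_n'$ for some $n\in N(s+y)$. It ends in $J_0$ without leaving $(0,x]$. By (2) and (6), the total $H$-mass of the loops from $s$ satisfies

$$\int_{J_1}H(\mathrm dy)\sum_{n\in N(s+y)}H^n(D_n')\ \ge\ R:=c\,x\,\frac{\overline F(x)^p}{G(J_1)^{p-1}}\,\exp\big\{(p-1)(1-5\eta)\gamma x/\mu\big\},$$

where $c$ depends only on $F,p,\eta$.

Now consider the paths consisting of a step into $J_0$, then $j$ loops, and then a step exceeding $x$. They belong to $A$. Each has only one such decomposition, because the steps exceeding $\eta x$ mark where the pieces begin. Therefore

$$\mathbb E_GZ^p\ge H(J_0)\,R^{\,j}\,\overline H(x)\qquad\text{for every } j.$$

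Since $H(J_0)$ and $\overline H(x)$ are positive, finiteness of the moment implies $R\le1$.

For (i), suppose $\|G-F\|>2t>0$ along a subsequence. By (3), the sets $D_n'=D_n\cap\Gamma_n$ satisfy (11) with $\gamma=2t^2$. Then $R\ge c\,\overline F(x)^p\mathrm e^{cx}\to\infty$, because $L=o(x)$. This is a contradiction.

For (ii), take $D_n'=D_n$ and $\gamma=\overline G(\eta x)$. Then (11) holds, since $G^n(D_n)\le(1-\gamma)^n$. Also $G(J_1)\le\gamma$, so

$$1\ \ge\ R\ \ge\ c\,(x\overline F(x))^p\,(\gamma x)^{1-p}\exp\big\{(p-1)(1-5\eta)\gamma x/\mu\big\}.$$

Taking logarithms,

$$(1-5\eta)\,\frac{\gamma x}{\mu}-\log(\gamma x)\ \le\ \frac{p}{p-1}\,L+C.$$

As $L\to\infty$, this gives $\limsup\overline G(\eta x)/\varepsilon_*\le1/(1-5\eta)$. Since $\overline G(\eta x)$ is nonincreasing in $\eta$, letting $\eta\downarrow0$ proves (ii). $\square$

**Corollary 5.1** *The cycle estimators of [3, Theorems 6.2 and 6.3] have infinite variance for all large $x$, for any interarrival distribution with finite mean that makes the queue stable.*

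*Proof.* In the Pareto case, the tail $(1+u)^{-\alpha}$ of $U$ is replaced by $(1+u)^{-\alpha_*}$, where $\alpha_*\le\alpha_0$ for a fixed $\alpha_0<\alpha$. Then

$$\overline G(0)-\overline F(0)\ge\mathbb E(1+T)^{-\alpha_0}-\mathbb E(1+T)^{-\alpha}>0.$$

In the Weibull case, $\mathrm e^{-u^b}$ is replaced by $\mathrm e^{-\theta_*u^b}$, where $\theta_*\le\theta_0$ for a fixed $\theta_0<1$. The same difference is then at least $\mathbb E\mathrm e^{-\theta_0T^b}-\mathbb E\mathrm e^{-T^b}>0$. In both cases, Proposition 5.1(i) fails along every subsequence. $\square$

We next count the paths with a single big jump. For fixed $k\ge0$ and $u>0$, let

$$B_k=\{0<S_j\le u\text{ for }1\le j\le k\},$$

with $B_0$ the sure event. For $x\ge u$, the events $B_k\cap\{X_{k+1}>x\}$ are disjoint subsets of $A$. Moreover $\sum_{k<n}\mathbb P(B_k)\uparrow\mathbb E\tau_-$ as $n,u\to\infty$. This shows first that

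$$z(x)\ \ge\ \mathbb P(A,\,X_\tau>x)\ \ge\ (1-o(1))\,\mathbb E\tau_-\,\overline F(x).\tag{12}$$

**Lemma 5.1** *For $p>1$ and any family of admissible $G$,*

$$\mathbb E_GZ^p\ \ge\ (1-o(1))\,\mathbb E\tau_-\,\overline F(x)^p\big/\varepsilon_*^{\,p-1}.$$

*Proof.* We may restrict attention to levels at which the moment is finite. By (1) and (2),

$$\mathbb E_GZ^p\ \ge\ \frac{\overline F(x)^p}{\overline G(x)^{p-1}}\sum_{k<n}\frac{\mathbb P(B_k)^p}{\mathbb P_G(B_k)^{p-1}},$$

where terms with $\mathbb P(B_k)=0$ are omitted. Proposition 5.1 gives $\mathbb P_G(B_k)\to\mathbb P(B_k)$ and $\overline G(x)\le(1+o(1))\varepsilon_*$. Let first $x\to\infty$ and then $n,u\to\infty$. $\square$

## 6 The upper bound

We must show that below the critical mass, the paths with a single big jump account for essentially the whole moment. We prove this for a general measure $H$ and allow $p=1$, which is needed for (10) and in Section 7.

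Fix $p\ge1$, and put

$$a=(36p)^{-1/(1-\beta)},\qquad 0<\delta<\min(1/3,\ a^\beta-a),\qquad \kappa=(1-2\delta)\,p\mu\ell.$$

**Proposition 6.1** *Let $H=H_x$ be measures and $h=h(x)$ positive numbers such that*

*(H1) $H\le \mathrm e^\kappa F$;*

*(H2) $\log(xh)\sim-pL$;*

*(H3) $\limsup\overline H(x-d)/h\le1$ for each fixed $d\ge0$;*

*(H4) $\overline H(vx)\le Ch\,\big(1+(1-v)L\big)^{2p}\,\mathrm e^{pL(1-v^\beta)}$ for $a\le v\le1$.*

*Then $\limsup M(H)/h\le\mathbb E\tau_-$.*

Call a step *small* if it is at most $ax$, and *big* otherwise. Let $\chi_n$ be the indicator that $X_1,\dots,X_n$ are all small, with $\chi_0=1$. We use two tilting parameters,

$$\theta_0=(1-\delta)p\ell,\qquad\theta_1=18p\ell.$$

**Lemma 6.1** *For $\theta=\theta_0$ and $\theta=\theta_1$, we have $\mathbb E[\mathrm e^{\theta X};X\le ax]\le1-\mu\theta+o(\ell)$.*

*Proof.* Note that $\theta\to0$ and $\theta x\to\infty$. For $y\le1/\theta$ we have $|\mathrm e^{\theta y}-1|\le \mathrm e\,\theta|y|$. Dominated convergence therefore gives

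$$\mathbb E[\mathrm e^{\theta X};X\le1/\theta]\le1+\mathbb E[\mathrm e^{\theta X}-1;X\le1/\theta]=1-\mu\theta+o(\theta).$$

The remaining part is at most

$$\mathrm e\,\overline F(1/\theta)+\theta\int_{1/\theta}^{ax}\mathrm e^{\theta y}\,\overline F(y)\,\mathrm dy .$$

The first term is $o(\theta)$, since the mean is finite. For $1/\theta\le y\le ax$, (4) yields

$$L(y)\ge a^{\beta-1}\ell y=36p\ell y\ge2\theta y,$$

and hence $\theta y-L(y)\le-\theta y/2-L(1/\theta)/4$. So the integral is at most

$$2\,\mathrm e^{-L(1/\theta)/4}\int_1^\infty \mathrm e^{-u/2}\,\frac{\mathrm du}{u}\ \longrightarrow\ 0.\qquad\square$$

It follows that

$$\rho_0:=\mathrm e^{\kappa}\,\mathbb E[\mathrm e^{\theta_0X};X\le ax]\le1-c\ell,\qquad \rho_1:=\mathrm e^{2\kappa}\,\mathbb E[\mathrm e^{\theta_1X};X\le ax]\le1-c\ell,\tag{13}$$

because $\kappa-\mu\theta_0=-\delta p\mu\ell$ and $2\kappa-\mu\theta_1\le-16p\mu\ell$. In particular, both $\chi_n\mathrm e^{\kappa n+\theta_0S_n}$ and

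$$Y_n=\chi_n\,\mathrm e^{2\kappa n+\theta_1S_n}$$

are nonnegative supermartingales started at 1.

**Lemma 6.2** *We have $\mathbb E\sum_{0\le n<\sigma}Y_n\le C$ and $\mathbb E[Y_\tau;A]\le C\ell$.*

*Proof.* For each integer $k$,

$$\mathbb EY_{\sigma\wedge k}+(1-\rho_1)\,\mathbb E\sum_{n<\sigma\wedge k}Y_n=1.$$

Letting $k\to\infty$ and using Fatou's lemma,

$$\mathbb E[Y_\tau;A]+(1-\rho_1)\,\mathbb E\sum_{n<\sigma}Y_n\ \le\ 1-\mathbb E[Y_{\tau_-};A^c].$$

Let $\Omega_0=\{\sum_{i\le\tau_-}|X_i|\le ax\}$. By Wald's identity and Markov's inequality, $\mathbb P(\Omega_0^c)\le C/x$. On $\Omega_0$ the event $A$ fails, $\chi_{\tau_-}=1$, and $Y_{\tau_-}\ge1-\theta_1|S_{\tau_-}|$. The right side above is thus at most $C/x+\theta_1\nu\le C\ell$. Now use (13). $\square$

*Proof of Proposition 6.1.* Write $M(H)=\sum_{j\ge0}M_j$, where $M_j$ is the mass of the paths in $A$ having exactly $j$ big steps up to and including time $\tau$. On small steps we always use (H1) to replace $H$ by $\mathrm e^\kappa F$.

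*No big step.* By Lemma 6.2 and (H2),

$$M_0\le \mathrm e^{-\theta_1x}\,\mathbb E[Y_\tau;A]\le Cx^{-1}L\,\mathrm e^{-18pL}=o(h).$$

*One big step.* Suppose that the big step leaves the walk at position $x-d$. Let $\psi(d)$ be the mass of the continuations that complete $A$ with small steps only; thus $\psi(d)=1$ for $d<0$. For $d\ge0$ we drop the lower barrier and use the Cauchy–Schwarz inequality and the supermartingale $Y$:

$$\psi(d)\le\mathbb E\big[\chi_{\tau(d)}\mathrm e^{\kappa\tau(d)};\,\tau(d)<\infty\big]\le\mathbb P(S^*>d)^{1/2}\,\mathrm e^{-\theta_1d/2}.$$

Let $\Delta\ge0$ be a finite random variable with $\mathbb P(\Delta>d)=\mathbb P(S^*>d)^{1/2}$, and let $\mathcal E$ be standard exponential. Take them independent of each other and of the walk, and put $\Delta_x=\min(\Delta,2\mathcal E/\theta_1)$. Then $\psi(d)\le\mathbb P(\Delta_x>d)$ for all real $d$.

Write $\overline H_{\rm b}(y)=\overline H(y\vee ax)$. Summing over the number $n$ of steps before the big one and integrating over the big step, we get

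$$\frac{M_1}{h}\le\mathbb E\sum_{0\le n<\tau_-}\xi_n,\qquad \xi_n=I(n<\sigma)\,\chi_n\,\mathrm e^{\kappa n}\,\frac{\overline H_{\rm b}(x-S_n-\Delta_x)}{h}.$$

Regard the right side as the integral of $\xi$ with respect to the measure $\pi$ on pairs $(n,\omega)$ that is obtained by restricting counting measure times $\mathbb P$ to $\{n<\tau_-\}$. This measure does not depend on $x$, and its total mass is $\mathbb E\tau_-$. Since $\kappa\to0$ and $\Delta_x\le\Delta$, (H3) gives $\limsup\xi\le1$, $\pi$-almost everywhere.

Next, apply (H4) with $v=1-d/x$, using $1-v^\beta\le1-v$ and $1+u\le \mathrm e^u$. This gives

$$\overline H_{\rm b}(x-d)\le Ch\,\mathrm e^{3p\ell d}=Ch\,\mathrm e^{\theta_1d/6}$$

for $0\le d\le(1-a)x$. The bound extends to all $d\ge0$, because the left side is constant from there on. Since $S_n\ge0$ for $n<\sigma$, we obtain

$$\xi_n^2\le C\,I(n<\sigma)\,Y_n\,\mathrm e^{2\mathcal E/3}.$$

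Lemma 6.2 now shows that $\int\xi^2\,\mathrm d\pi\le C$. So the functions $\xi$ are uniformly integrable, and the reverse Fatou lemma yields

$$\limsup M_1/h\le\mathbb E\tau_-.$$

*At least two big steps.* Put

$$\Phi=\int_{(ax,\infty)}\mathrm e^{\theta_0(y\wedge x)}H(\mathrm dy)=\mathrm e^{\theta_0ax}\,\overline H(ax)+\theta_0\int_{ax}^x\mathrm e^{\theta_0y}\,\overline H(y)\,\mathrm dy.$$

The concave function $v^\beta-(1-\delta)v$ equals $\delta$ at $v=1$ and exceeds $\delta$ at $v=a$. Hence it is at least $\delta$ on $[a,1]$. By (H4),

$$\Phi\le(1+\theta_0x)\sup_{a\le v\le1}\mathrm e^{\theta_0vx}\,\overline H(vx)\le Ch\,(1+L)^{2p+1}\,\mathrm e^{(1-\delta)pL}.$$

Together with (H2), this gives

$$\mathrm e^{-\theta_0x}\Phi\le Ch\,(1+L)^{2p+1},\qquad x\Phi\le \mathrm e^{-\delta pL+o(L)}.\tag{14}$$

On $A$ we have $\sum_{i\le\tau}(X_i\wedge x)\ge x$. Indeed, either no step exceeds $x$ and the sum equals $S_\tau$, or the last step exceeds $x$ and $S_{\tau-1}\ge0$. We may therefore insert the factor

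$$\mathrm e^{-\theta_0x}\prod_{i\le\tau}\mathrm e^{\theta_0(X_i\wedge x)}\ \ge\ 1$$

into $M_j$. Cut the path at its big steps, and integrate the pieces from the last to the first.

- The small steps after the last big one, if there are any, end at a first passage time. They contribute at most 1, by optional stopping of $\chi_n\mathrm e^{\kappa n+\theta_0S_n}$.
- Each big step contributes at most $\Phi$.
- Each of the $j-1$ possibly empty stretches between big steps contributes at most $\sum_{n\ge0}\rho_0^n\le C/\ell\le Cx$.
- The initial stretch contributes at most $\mathbb E\sum_{n<\sigma}\chi_n\mathrm e^{\kappa n+\theta_0S_n}\le\mathbb E\sum_{n<\sigma}Y_n\le C$.

Thus $M_j\le C\mathrm e^{-\theta_0x}\Phi\,(Cx\Phi)^{j-1}$, with $C$ independent of $j$. By (14),

$$\sum_{j\ge2}M_j\le Ch\,(1+L)^{2p+1}\,\mathrm e^{-\delta pL+o(L)}=o(h).$$

Adding the three contributions completes the proof. $\square$

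As a first application, take $p=1$, $H=\mathrm e^\kappa F$ and $h=\overline F(x)$. Conditions (H1)–(H4) follow from (T), (5) and $\overline F(x-d)\sim\overline F(x)$. Hence, with $\kappa=(1-2\delta)\mu\ell$,

$$\mathbb E[\mathrm e^{\kappa\tau};A]\le(1+o(1))\,\mathbb E\tau_-\,\overline F(x).\tag{15}$$

Together with (12), this proves (10).

*Proof of Theorem 4.1.* Let $p>1$, and let $\delta$ be as at the start of this section. The mixture $G_\delta$ is equivalent to $F$ and hence admissible. From (7),

$$r(y)\le\frac1{1-\varepsilon}\ \text{ for all } y,\qquad r(y)\le\frac{\overline F(x_k)}{\varepsilon w_k}\ \text{ for } y>x_k.\tag{16}$$

We check the conditions of Proposition 6.1 for $H=r^{p-1}F$ and

$$h=\frac{\overline F(x)^p}{((1-\delta)\varepsilon)^{p-1}}.$$

Since $\varepsilon\to0$ and $(p-1)\varepsilon=(1-3\delta)p\mu\ell$, we have $(1-\varepsilon)^{1-p}\le \mathrm e^\kappa$. This gives (H1). Also $xh=c\,(x\overline F(x))^pL^{1-p}$, which gives (H2).

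By (16) with $k=0$, we have $\overline H(x)\le h$. For fixed $d$, eventually $x_1<x-d$, and $\overline F(x_1)\le C\overline F(x)$ by (5). So (16) with $k=1$ gives

$$H(x-d,x]\le C\,F(x-d,x]\,\big(\overline F(x)/\varepsilon\big)^{p-1}=o(h).$$

This proves (H3), and also (H4) for $v=1$.

For $a\le v<1$, let $k=\lceil K(1-v)\rceil$. Then $1\le k\le K-1$ and $a/2\le v-1/K\le x_k/x\le v$. By (16),

$$\overline H(vx)\le\overline H(x_k)\le\overline F(x_k)^p\,(\varepsilon w_k)^{1-p}.$$

Here $1/w_k\le C(1+(1-v)L)^2$. Moreover $\overline F(x_k)\le C\overline F(x)\mathrm e^{L(1-v^\beta)}$, by (5), the bound $L/K\le1$, and the fact that $v^\beta$ is Lipschitz on $[a/2,1]$. This proves (H4).

Proposition 6.1 and (1) now give

$$\mathbb E_{G_\delta}Z^p\le\frac{1+o(1)}{[(1-\delta)(1-3\delta)]^{p-1}}\cdot\frac{\mathbb E\tau_-\,\overline F(x)^p}{\varepsilon_*^{\,p-1}}.$$

Since $\delta$ can be taken arbitrarily small, Lemma 5.1 shows that

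$$\inf_G\mathbb E_GZ^p\sim\mathbb E\tau_-\,\overline F(x)^p\big/\varepsilon_*^{\,p-1}.$$

Dividing by $z(x)^p$ and using (10), we obtain $(\varepsilon_*\mathbb E\tau_-)^{1-p}$, which is the right side of (8). For $p=2$ this tends to infinity, so (9) follows. $\square$

**Remark 6.1** In the queue of Section 2.3, with a service time tail as in (T), the optimum can be approached by changing only the service times. Use (7) with $F_U$ in place of $F$, and let $r_U$ be the likelihood ratio. The $p$th moment is then $M(H)$ with

$$H(\mathrm dy)=\mathbb E[r_U(U)^{p-1};\,U-T\in\mathrm dy].$$

We still have $H\le \mathrm e^\kappa F$, and $\overline H(y)\le\mathbb E[r_U(U)^{p-1};U>y]$ because $T\ge0$. Since $\overline F_U\sim\overline F$, conditions (H2)–(H4) are verified exactly as above. $\square$

## 7 Cross-entropy minimization

The CE method chooses $G$ to minimize the Kullback–Leibler distance $\mathcal D$ from $\mathbb P(\cdot\,|\,A)$ to $\mathbb P_G$, both restricted to the path up to time $\tau$. If $G$ ranges over all distributions, the solution is

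$$G_{\rm CE}(B)=\frac{\mathbb E\big[\sum_{i\le\tau}I(X_i\in B);\,A\big]}{\mathbb E[\tau;A]};$$

compare [8] for sums with a fixed number of terms.

To verify this, note that by Wald's identity the numerator is at most $\mathbb E\tau_-\,F(B)$. So $G_{\rm CE}$ has a bounded density with respect to $F$, and $\mathcal D(G_{\rm CE},F)<\infty$. The distance to be minimized equals

$$-\log z(x)+\mathbb E\Big[\sum_{i\le\tau}\log r(X_i)\,\Big|\,A\Big]=-\log z(x)+\mathbb E[\tau\,|\,A]\,\big(\mathcal D(G_{\rm CE},G)-\mathcal D(G_{\rm CE},F)\big),$$

whose unique minimizer is $G=G_{\rm CE}$. This distribution is admissible, because almost surely on $A$ no step up to time $\tau$ falls in a given $G_{\rm CE}$-null set.

**Theorem 7.1** *Assume that $F$ has finite negative mean and satisfies (T). For each $p>1$, the estimator of $\mathbb P(\tau<\tau_-)$ based on $G_{\rm CE}$ has infinite $p$th moment for all sufficiently large $x$.*

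*Proof.* With $\kappa$ as in (15), the bounds (12) and (15) give

$$\kappa\,\mathbb E[\tau;A]\le\mathbb E[\mathrm e^{\kappa\tau}-1;A]=o(\overline F(x)).$$

Using (12) again,

$$\frac{\overline G_{\rm CE}(x)}{\kappa}\ \ge\ \frac{\mathbb P(A,\,X_\tau>x)}{\kappa\,\mathbb E[\tau;A]}\ \longrightarrow\ \infty.$$

Since $\kappa$ and $\varepsilon_*$ are both constant multiples of $\ell$, Proposition 5.1(ii) fails along every subsequence. $\square$

The CE criterion thus fits the short paths that are typical given $A$, and these call for more mass on big jumps than a finite variance permits. The variance minimal schemes are limited instead by long paths, which have negligible conditional probability.
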